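# Linear Convergence for Sparse Reduced-Rank Regression at Every Regularization Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proximal gradient descent on the single-factor formulation of Sparse Reduced-Rank Regression (SRRR). Dubois, Delmas and Obozinski proved that it converges linearly near the optima when the design is injective and the regularization parameter $\lambda$ is below an unspecified threshold. We remove both conditions: for every design and every response outside an algebraic hypersurface, a proximal Polyak-Łojasiewicz inequality holds near the optima for all $\lambda\ge0$. For all but finitely many $\lambda$, every run moreover converges linearly to a critical value, whatever its starting point. Examples show that neither exception can be dropped. For injective designs we give an explicit local rate and prove that, under Gaussian noise, it is inverse polynomial with high probability, with a bound that does not depend on $\lambda$.

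## 1 Introduction

A regression with many outputs can be simplified by sharing a few latent factors between the outputs and by discarding most of the predictors. SRRR does both. For a design $X\in\mathbb R^{n,p}$, a response $Y\in\mathbb R^{n,k}$, a rank $1\le r\le k$ and $\lambda\ge0$, it solves

$$\min_{W\in\mathbb R^{p,k}:\ \operatorname{rank}W\le r}\ \tfrac12\|Y-XW\|^2+\lambda\|W\|_{1,2},\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm and $\|W\|_{1,2}=\sum_i\|W_i\|$ sums the norms of the rows. The case $\lambda=0$ is Reduced-Rank Regression (RRR).

Dubois et al. (2019) rewrote Problem (1) in terms of one thin matrix and applied proximal gradient descent with line search. Their main result is a proximal Polyak-Łojasiewicz (PŁ) inequality near the optima, which gives a local linear rate. It assumes that $X^TX$ is invertible, that certain singular values are distinct, and that $\lambda<\bar\lambda$, where $\bar\lambda>0$ comes from a continuity argument. It thus covers neither $p>n$ nor any prescribed positive $\lambda$. They also asked whether linear convergence can be obtained globally.

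In this paper we prove the following.

- **Every regularization level.** For any $X$ and generic $Y$, local linear convergence holds with $\bar\lambda=+\infty$ (Theorem 9, our main result).
- **Every starting point.** For any $X$, generic $Y$ and all but finitely many $\lambda$, every run converges linearly to a critical value (Theorem 5).
- **Explicit rates.** The ratio of singular values that governs RRR has an extension $\kappa$ to all $\lambda$, which controls the local rate (Theorem 10). Under Gaussian noise, $1-\kappa$ has an inverse polynomial lower bound that is free of $\lambda$ (Theorem 11). For an explicit range of small $\lambda$, a warm start converges to the global optimum at an explicit rate from the first iteration (Theorem 13).

Section 2 reviews earlier work and Section 3 recalls the algorithm. Sections 4 and 5 contain the global and local analyses, and Section 6 shows their limits on examples. The proofs are in the appendices.

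## 2 Related Work

Bunea et al. (2012) and Chen and Huang (2012) studied Problem (1) and solved it by alternating minimization. Yu et al. (2020) proved linear convergence up to statistical error for a variant with hard sparsity constraints, under statistical assumptions. The formulation and algorithm used here are those of Dubois et al. (2019), who build on Khamaru and Wainwright (2018) and on the proximal PŁ inequality of Karimi et al. (2016). We know of no later extension of their linear rate.

Linear rates usually come from a Kurdyka-Łojasiewicz exponent equal to $1/2$ (Attouch and Bolte, 2009). For the convex group Lasso this follows from error bounds (Tseng, 2010; Zhou and So, 2017), and we borrow their use of Hoffman's lemma. Li and Pong (2018) and Josz and Ouyang (2026) give calculus rules for the exponent, and the latter apply them to matrix factorization and sensing.

The closest general result is due to Drusvyatskiy et al. (2016): after a generic linear perturbation, a semi-algebraic function has strongly regular critical points and grows quadratically at its local minimizers. For injective $X$ and one fixed $\lambda$, this applies to Problem (1) in the variable $W$. It gives no constants, and its exceptional set moves with $\lambda$. It also does not directly cover our algorithm, whose limit points can be rank-deficient or, when $X$ has a kernel, non-isolated. That quadratic growth implies an error bound at isolated minimizers of semi-algebraic functions is due to Drusvyatskiy and Ioffe (2015).

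Our local analysis is modeled on the cut locus of a Riemannian manifold, whose conjugate points have codimension at least two (Itoh and Tanaka, 1998; Angulo Ardoy and Guijarro, 2011). We prove a counterpart for the non-smooth objective (1). Our probabilistic bound is a smoothed analysis in the sense of Spielman and Teng (2004), and its proof imitates volume comparison along geodesics. The global analysis uses an idea from equisingularity theory (Teissier, 1973): at a generic parameter, the derivative in the parameter is controlled by the derivative in the variables.

## 3 Reformulation and algorithm

### 3.1 The single-factor objective

Let $\mathcal L(W)=\frac12\|XW\|^2-\langle Y,XW\rangle+\lambda\|W\|_{1,2}$. A *pair* is $(U,V)\in\mathbb R^{p,r}\times\mathbb R^{k,r}$ with $V^TV=I$. We set $\Phi(U,V)=\mathcal L(UV^T)$ and

$$F(U)=\min_V\Phi(U,V)=\tfrac12\|XU\|^2-\|Y^TXU\|_*+\lambda\|U\|_{1,2},$$

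with minimum $F^*$. To a pair we attach

$$W=UV^T,\qquad Z=XW,\qquad P=VV^T,\qquad N=Y(I-P),$$

and we call $Z$ its *fit*. The pair is *aligned* if $\Phi(U,V)=F(U)$, that is, if $Y^TXU=VS$ with $S$ symmetric positive semidefinite. Aligned pairs satisfy $N^TZ=0$.

### 3.2 Conventions

Let $x_1,\dots,x_p$ be the columns of $X$, let $q\ge1$ be its rank, and let $\nu\le L$ be the extreme eigenvalues of $X^TX$. Passing to an orthonormal basis of $\operatorname{Im}X$, and discarding the part of $Y$ orthogonal to it, leaves $\Phi$ unchanged. We therefore assume $n=q$. We put $d=qk$ and write $s_1\ge s_2\ge\cdots$ for the singular values of $Y$, completed by zeros.

When $\lambda=0$, the component of $U$ in $\ker X$ neither affects $F$ nor moves, so in that case we take $X$ square and invertible. The sublevel sets of $F$ are then compact for every $\lambda$.

A property holds for *generic* $Y$ if it holds outside the zero set of a nonzero polynomial that depends only on $X$, $k$ and $r$. It then holds almost surely when $Y$ has a density.

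### 3.3 The algorithm

For an aligned pair and $t>0$, let $U^+$ minimize

$$\tilde F_t(U')=\Phi(U',V)-\tfrac12\|X(U'-U)\|^2+\tfrac1{2t}\|U'-U\|^2 .$$

Thus $U^+$ is the row-wise soft-thresholding of $U+tX^T(YV-XU)$ at level $t\lambda$. The *model decrease* $D_t(U,V)=F(U)-\tilde F_t(U^+)$ is nondecreasing in $t$. It equals $t\gamma_t(U)$ in the notation of Dubois et al.

A *run* is a sequence of aligned pairs $(U_j,V_j)$ and steps $t_j$, with $\inf_jt_j>0$, such that $U_{j+1}=U_j^+$ for the step $t_j$ and

$$F(U_{j+1})\le F(U_j)-D_{t_j}(U_j,V_j).\tag{LS}$$

This condition always holds when $t_j\le1/L$. Algorithm 1 of Dubois et al., with initial step $\bar t$ and backtracking factor $\beta$, therefore produces runs with $t_j\ge\min(\bar t,\beta/L)$. When several $V_j$ are aligned with $U_j$, we allow any choice.

## 4 Global convergence results

### 4.1 An error bound on the fit

The *residual* of a pair is

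$$\varepsilon(U,V)=\operatorname{dist}\big(0,\partial_U\Phi(U,V)\big)+\|N^TZ\|,$$

and the pair is *critical* if $\varepsilon=0$. The factors of a critical pair can be far from unique, so we measure progress on the fit.

**Lemma 1.** *Let $(U^*,V^*)$ be a critical pair with fit $Z^*$ and value $c$. On any bounded set of pairs there is a constant $C$ such that, with $\delta=Z-Z^*$,*

$$\Phi(U,V)-c\le C\,(\varepsilon+\|N^T\delta\|)\,(\varepsilon+\|\delta\|).$$

**Definition 2.** A critical pair with fit $Z^*$ is *regular* if, for some $C$, all nearby pairs satisfy $\|Z-Z^*\|\le C\varepsilon$.

**Lemma 3.** *Consider a regular critical pair with fit $Z^*$ and value $c$, and let $t>0$. For some $C$, all nearby aligned pairs satisfy*

$$F(U)-c\le C\,D_t(U,V)\qquad\text{and}\qquad\|Z-Z^*\|^2\le C\,D_t(U,V).$$

Both lemmas are proved in Appendix A.

### 4.2 Linear convergence from any starting point

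**Proposition 4.** *Fix $\lambda\ge0$. For $Y$ outside a semi-algebraic set $\mathcal B_\lambda$ of dimension less than $d$, all critical pairs are regular, and critical pairs with the same value have the same fit.*

**Theorem 5.** *Let $X$ be arbitrary. For generic $Y$ and all but finitely many $\lambda\ge0$, every run has the following properties.*

1. *There are a critical pair, with value $c$ and fit $Z^*$, and $\rho>0$ such that $0\le F(U_{j+1})-c\le(1-\rho)(F(U_j)-c)$ for all large $j$.*
2. *The fits $XU_jV_j^T$ converge to $Z^*$ at a geometric rate.*
3. *If the steps are bounded above, $U_j$ converges at a geometric rate.*

The proofs are in Appendix B. No assumption is made on the rank or the support of the limit points.

## 5 Local convergence analysis

We now show that near the global optima no value of $\lambda$ needs to be excluded.

### 5.1 Stretching the discarded part of the response

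Let $\mathcal M$ be the set of $q\times k$ matrices of rank at most $r$. Define the norm $\psi(Z)=\min\{\|W\|_{1,2}:XW=Z\}$ and

$$\ell_Y(Z)=\tfrac12\|Z\|^2-\langle Y,Z\rangle+\lambda\psi(Z).$$

Right multiplication by an orthogonal projector does not increase $\|\cdot\|_{1,2}$ or $\psi$. In particular, $\psi(Z)$ is attained at some $W$ with the same row space as $Z$. Hence $\Phi(U,V)\ge\ell_Y(Z)$ and $\min_{\mathcal M}\ell_Y=F^*$. The minimizers of $\ell_Y$ on $\mathcal M$, which we call *optimal fits*, are the fits of the minimizing pairs.

For a fit $Z^*$, the symbol $P^*$ always denotes the orthogonal projector onto its row space. It differs from $V^*V^{*T}$ if $\operatorname{rank}Z^*<r$. We put

$$N^*=Y(I-P^*),\qquad Y^\theta=YP^*+\theta N^*\quad(\theta\ge0).$$

**Lemma 6.** *An optimal fit $Z^*$ satisfies $N^{*T}Z^*=0$ and $Z^*=\operatorname{prox}_{\lambda\psi}(YP^*)$. If it is optimal for $Y^{\theta_1}$ with $\theta_1>0$, then for $0\le\theta\le\theta_1$ and $Z\in\mathcal M$,*

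$$\ell_{Y^\theta}(Z)-\ell_{Y^\theta}(Z^*)\ge\tfrac12(1-\theta/\theta_1)\|Z-Z^*\|^2 .$$

We define $\kappa=\kappa(Y,\lambda)\in[0,1]$ by

$$1/\kappa=\sup\{\theta\ge1:\ Z^*\text{ is optimal for }Y^\theta\}.$$

If $\kappa<1$, Lemma 6 shows that $Z^*$ is the only optimal fit, so $\kappa$ does not depend on the choice of $Z^*$. For $\lambda=0$ and $s_r>0$, the Eckart-Young theorem gives $\kappa=s_{r+1}/s_r$.

### 5.2 Degenerate optima have codimension two

An optimal fit $Z^*$ is *nondegenerate* if $\ell_Y(Z)-F^*\ge a\|Z-Z^*\|^2$ for some $a>0$ and all $Z\in\mathcal M$ near $Z^*$. Let $\mathcal D_\lambda$ be the semi-algebraic set of responses that have a degenerate optimal fit.

**Theorem 7.** *For every $X$ and $\lambda\ge0$, $\dim\mathcal D_\lambda\le d-2$.*

Changing $\lambda$ amounts to rescaling $Y$, so the regularization path follows a half-line in the space of responses. A generic half-line can meet a hypersurface, but it misses a set of codimension two.

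### 5.3 The Polyak-Łojasiewicz inequality for every $\lambda$

**Lemma 8.** *A minimizing pair whose fit is nondegenerate is regular.*

**Theorem 9.** *Let $X$ be arbitrary and $Y$ generic. For every $\lambda\ge0$ and $t>0$, there are $\epsilon,\rho>0$ such that all aligned pairs with $F(U)\le F^*+\epsilon$ satisfy*

$$D_t(U,V)\ge\rho\,(F(U)-F^*).$$

*Once a run with steps $t_j\ge t$ enters this sublevel set, it stays there and $F(U_{j+1})-F^*\le(1-\rho)(F(U_j)-F^*)$. The same holds for every $(Y,\lambda)$ with $\kappa<1$.*

The theorem includes the values of $\lambda$ at which the support changes, the rank drops, or the optimum jumps. The results of Sections 5.1 to 5.3 are proved in Appendix C.

### 5.4 Explicit rates

**Theorem 10.** *Assume $\nu>0$ and $0<\mu<1-\kappa^2$. There is $\epsilon>0$ such that, for all $t>0$ and all aligned pairs with $F(U)\le F^*+\epsilon$,*

$$D_t(U,V)\ge\mu\min(1,t\nu)\,(F(U)-F^*).$$

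Noise keeps $\kappa$ away from $1$, whatever the signal, the design and the penalty.

**Theorem 11.** *Fix $X$, $\lambda\ge0$, a matrix $M$, $\sigma>0$ and $\alpha\in(0,1)$. Let $Y=M+\sigma E$, where $E$ has independent standard Gaussian entries, and let $m=\sqrt q+\sqrt k$. With probability at least $1-\alpha$,*

$$1-\kappa\ \ge\ a:=\frac{\alpha}{2rm\,(m+\|M\|_{\rm op}/\sigma)}.$$

On this event $1-\kappa^2\ge2a-a^2>a$, so Theorem 10 applies with $\mu=a$.

**Corollary 12.** *If in addition $\nu>0$, then with probability at least $1-\alpha$ there is $\epsilon>0$ such that every iteration with $F(U_j)\le F^*+\epsilon$ and $t_j\ge\beta/L$ satisfies*

$$F(U_{j+1})-F^*\le\Big(1-\frac{\beta\nu a}{L}\Big)(F(U_j)-F^*).$$

For small $\lambda$ we also have deterministic bounds.

**Theorem 13.** *Assume $\nu>0$ and $g:=s_r-s_{r+1}>0$, and put $\Lambda=\lambda\sqrt{p/\nu}$.*

1. *If $\Lambda<g/2$, then $\kappa\le\kappa_0:=(s_{r+1}+\Lambda)/(s_r-\Lambda)<1$.*
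2. *If $\Lambda\le g^2/(8s_r)$, every run started at a solution $U_0$ of RRR satisfies, for all $j\ge0$,*

$$F(U_{j+1})-F^*\le\Big(1-\min\Big(1,\frac{t_j\nu g}{8s_r}\Big)\Big)(F(U_j)-F^*).$$

Theorems 10 and 13 recover the rate of Dubois et al. with an explicit threshold, and they need only one gap between singular values. Indeed, for steps $t_j\ge\beta/L$, any $\rho<\frac{\beta\nu}{L}(1-s_{r+1}^2/s_r^2)$ is valid once $\lambda$ is small enough that $\rho<\frac{\beta\nu}{L}(1-\kappa_0^2)$. The three theorems above are proved in Appendix D.

## 6 Examples on the limits of the results

Take $X=I_2$, $k=2$, $r=1$ and the constant step $t=1$. For $v=(\cos\omega,\sin\omega)^T$, let

$$\phi(\omega)=\min_U\Phi(U,v)=-\tfrac12\sum_i\big(|(Yv)_i|-\lambda\big)_+^2 .$$

The iterate $U_{j+1}$ attains this minimum at $v_j$, and $v_{j+1}$ is the direction of $Y^TU_{j+1}$. Hence

$$\tan(\omega_{j+1}-\omega_j)=-\frac{\phi'(\omega_j)}{\langle U_{j+1},Yv_j\rangle},\qquad\phi(\omega_{j+1})\le F(U_{j+1})\le\phi(\omega_j).$$

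Suppose that, to the right of $\omega_*$, $\phi$ is a power series $c+b(\omega-\omega_*)^3+\cdots$ with $c<0<b$. A run started just to the right of $\omega_*$ then has $\omega_j-\omega_*\asymp1/j$ and $F(U_j)-c\asymp j^{-3}$. Below, $s=\sin\omega$ and $w=1-\cos\omega$.

**Theorem 9 fails for some responses.** Let $Y=\begin{pmatrix}4&0\\3&2\end{pmatrix}$ and $\lambda=3$. The entries of $Y$ are nonnegative, so $\phi$ attains its minimum in the first quadrant. For $0<w\le1/4$ we have $s^2\ge7w^2$ there, and

$$-2\phi\le(1-4w)^2+(2s-3w)^2=1-3w(4s-7w)<1 .$$

The first inequality is an equality for small $\omega>0$. For $w>1/4$ we have $-2\phi\le(\sqrt{13}-3)^2<1$. Thus $F^*=\phi(0)=-1/2$, and $\phi=F^*+3\omega^3+\cdots$ to the right of $0$. Runs started arbitrarily close to the global optimum converge to it sublinearly, although $X$ is invertible and $s_1>s_2$.

**Theorem 5 needs exceptional values of $\lambda$.** Let $Y=\begin{pmatrix}7&-2\\6&4\end{pmatrix}$ and $\lambda=5$. Near $\omega=0$ both rows are active, $\phi=-\frac52+10sw-\frac{65}2w^2$, and $\partial_\lambda\phi'(0)=2$. So $(\phi',\phi'')$ vanishes at $(\omega,\lambda)=(0,5)$, with $\phi'''=30$ and an invertible Jacobian in $(\omega,\lambda)$. By the implicit function theorem, every nearby $Y$ has a value of $\lambda$ with sublinear runs.

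**The limit in Theorem 5 need not be optimal.** For $Y=\operatorname{diag}(2,1)$ and $0<\lambda<1$, the point $U=(0,1-\lambda)^T$ is a suboptimal fixed point. Its first row is strictly inactive, so such a fixed point exists for all nearby $Y$.

## Conclusion

For generic responses, local linear convergence in SRRR requires neither a small penalty nor an injective design. Apart from finitely many penalties, convergence is linear from every starting point.

Two questions remain open. We have not excluded convergence to saddle points. Also, except in the second part of Theorem 13, we do not bound the number of iterations that precede the linear regime.

## A Proofs for Section 4.1

For a pair, let $\xi$ be the element of least norm in $\partial_U\Phi(U,V)$. Then

$$\Gamma:=X^T(YP-Z)+\xi V^T\ \in\ \lambda\,\partial\|\cdot\|_{1,2}(W).\tag{2}$$

If $\lambda>0$, this gives $W=\operatorname{diag}(\eta)\Gamma$ with $\eta_i=\|W_i\|/\lambda$. We use the following form of a classical bound on scaled projections (Stewart, 1989).

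**Fact 14.** *There is $\chi$ such that $\|\operatorname{diag}(\eta)X^T\Theta\|\le\chi\|X\operatorname{diag}(\eta)X^T\Theta\|$ for all $\eta\ge0$ and all $\Theta$.*

*Proof.* It suffices to treat one column $\theta$. As $\eta\ge0$ varies, $w=\operatorname{diag}(\eta)X^T\theta$ describes a closed cone that depends only on the sign pattern of $X^T\theta$. On this cone $Xw=0$ forces $w=0$, because $\theta^TXw=\sum_i\eta_i(x_i^T\theta)^2$. Compactness gives a constant for each of the finitely many patterns. ∎

### A.1 Proof of Lemma 1

Put $e=\varepsilon+\|\delta\|$, and let $Z^{*\dagger}$ be the pseudo-inverse of $Z^*$. Since $Z(I-P)=0$,

$$P^*(I-P)=-Z^{*\dagger}\delta\,(I-P)=O(\|\delta\|).$$

It follows that

$$\langle N,Z^*\rangle=\operatorname{tr}\big(N^TZ^*P^*(I-P)\big)\le C\,(\|N^TZ\|+\|N^T\delta\|)\,\|\delta\|.\tag{3}$$

We claim that there is $W'$ with $XW'=Z^*$, $\mathcal L(W')=c$ and $W'-W=O(e)$. For $\lambda=0$, take $W'=X^{-1}Z^*$.

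For $\lambda>0$, let $\bar\Gamma=X^T(YP^*-Z^*)$, so that $\Gamma P^*=\bar\Gamma+O(e)$. By (2), $W(I-P^*)$ has the form $\operatorname{diag}(\eta)X^T\Theta+O(e)$. Its image under $X$ is $\delta(I-P^*)=O(e)$. Fact 14 gives $W(I-P^*)=O(e)$, and therefore

$$W=\operatorname{diag}(\eta)\bar\Gamma+O(e).\tag{4}$$

Taking norms of rows, we get $\eta_i=O(e)$ whenever $\|\bar\Gamma_i\|\ne\lambda$. So $\eta$ satisfies, up to $O(e)$, the fixed linear system

$$\eta'\ge0,\qquad\eta'_i=0\ \text{ if }\|\bar\Gamma_i\|\ne\lambda,\qquad X\operatorname{diag}(\eta')\bar\Gamma=Z^*.$$

At the critical pair $e=0$, so its vector $\eta^*$ solves the system and $W^*=\operatorname{diag}(\eta^*)\bar\Gamma$. By Hoffman's lemma, the distance to the solution set of a feasible linear system is at most a constant times the violation. Hence there is a solution $\eta'=\eta+O(e)$.

Set $W'=\operatorname{diag}(\eta')\bar\Gamma$. The penalty $\lambda\|W'\|_{1,2}=\langle\bar\Gamma,W'\rangle=\langle YP^*-Z^*,Z^*\rangle$ is the same for all solutions, so $\mathcal L(W')=\mathcal L(W^*)=c$. With (4), this proves the claim.

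By (2), $\xi V^T-X^TN$ is a subgradient of the convex function $\mathcal L$ at $W$. Since $\langle N,Z\rangle=0$,

$$\Phi(U,V)-c\le\langle\xi V^T,W-W'\rangle+\langle N,Z^*\rangle .$$

The claim and (3) conclude the proof. ∎

### A.2 Proof of Lemma 3

Write $D=D_t(U,V)$. Strong convexity of $\tilde F_t$ gives

$$\|U^+-U\|^2\le2tD.\tag{5}$$

Hence $F(U)=\tilde F_t(U^+)+D\le\Phi(U^+,V)+2D$.

Optimality of $U^+$ gives $(X^TX-I/t)(U^+-U)\in\partial_U\Phi(U^+,V)$, and alignment gives $N^TXU=0$. Therefore $\varepsilon(U^+,V)=O(\sqrt D)$.

The soft-thresholding formula for $U^+$ is continuous in $(U,V)$ and fixes the critical pair, so regularity applies to $(U^+,V)$. It gives $XU^+V^T-Z^*=O(\sqrt D)$, and Lemma 1 then gives $\Phi(U^+,V)-c\le CD$. Together with (5), this proves both inequalities. ∎

## B Proofs for Section 4.2

We use the basic properties of semi-algebraic sets (Bochnak et al., 1998). Sets defined by first-order formulas are semi-algebraic. Semi-algebraic selections exist and are analytic on the strata of a finite stratification. Every point in the closure of a set is reached by an analytic curve in the set. A subset of $\mathbb R^d$ of dimension less than $d$ lies in the zero set of a nonzero polynomial.

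We also use Puiseux's theorem with parameters (Pawłucki, 1984; see also Valette, 2025, Section 1.8).

**Fact 15.** *Let $\mathcal O\subset\mathbb R^d$ be nonempty, open and semi-algebraic, and let $h$ be a bounded semi-algebraic map on $\mathcal O\times(0,1)$. There are an open ball $\mathcal O'\subset\mathcal O$, an integer $b\ge1$ and $\tau_0>0$ such that $h(Y,\tau^b)$ extends analytically from $\mathcal O'\times(0,\tau_0)$ to $\mathcal O'\times(-\tau_0,\tau_0)$.*

Finally we need a chain rule. Along an analytic family $(Y,U,V,\xi)$, the penalty $\lambda\|W\|_{1,2}=\langle\Gamma,W\rangle$ is analytic. The subgradient inequality shows that its differential is $\langle\Gamma,dW\rangle$. From $Z=ZP$ and $NP=0$ we get $\langle N,dZ\rangle=\langle Z^TN,dP\rangle$. Hence

$$d\Phi=\langle\xi V^T,dW\rangle-\langle Z^TN,dP\rangle-\langle Z,dY\rangle .\tag{6}$$

### B.1 Proof of Proposition 4

The responses for which either assertion fails form a semi-algebraic set. It suffices to show that neither assertion fails on a nonempty open set.

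By (6), the value of an analytic family of critical pairs has gradient $-Z$ in $Y$. Two such families with equal values on an open set thus have equal fits. This settles the second assertion.

Suppose that every $Y$ in an open set has a non-regular critical pair. Select one semi-algebraically, with fit $Z^*(Y)$, and shrink the set so that $Y$ and the selection are bounded. For $0<\tau<1$, select a pair within distance $\tau$ of it such that $\varepsilon<\tau\|Z-Z^*\|$.

Fact 15 turns this into an analytic family $(U,V,\xi)(Y,\tau)$ with $Z(Y,0)=Z^*(Y)$ and

$$\|\xi\|+\|N^TZ\|<\tau^b\|Z-Z^*\|\qquad(\tau>0).\tag{7}$$

Let $\zeta=(\xi,N^TZ)$, which vanishes at $\tau=0$, and let $c(Y)$ be the value of $\Phi$ at $\tau=0$.

Suppose that $\tau^l$ divides $\zeta$, with $l\ge1$. By (6), it divides both $\partial_\tau\Phi$ and $\nabla_Y\Phi+Z$. It then divides $\Phi-c$, and so also $\nabla_Y\Phi-\nabla c$. Therefore it divides $Z+\nabla c$. Setting $\tau=0$ shows that $Z+\nabla c=Z-Z^*$.

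If $\zeta\equiv0$, this holds for every $l$, so $Z\equiv Z^*$, which contradicts (7). Otherwise take $l$ maximal, and choose $Y$ at which the coefficient of $\tau^l$ in $\zeta$ is nonzero. Then $\|Z-Z^*\|=O(\|\zeta\|)$ as $\tau\to0$, which again contradicts (7). ∎

### B.2 Proof of Theorem 5

Rescaling $(Y,\lambda,U)$ shows that we can take $\mathcal B_\lambda=\lambda\mathcal B_1$ for $\lambda>0$. Let $Q$ be a nonzero polynomial vanishing on $\mathcal B_1$. If $Q(Y)\ne0$, then $x\mapsto Q(xY)$ has finitely many roots, so $Y\in\mathcal B_\lambda$ for finitely many $\lambda$ only.

Fix any other $\lambda$ and a run. Put $t=\inf_jt_j$ and $F_j=F(U_j)$. The run is bounded, $F_j$ decreases to some $c$, and

$$D_t(U_j,V_j)\le F_j-F_{j+1}\to0 .$$

By (5) and continuity, its limit points are aligned fixed points of the update, hence critical pairs. They have value $c$, so by Proposition 4 they are regular and share one fit $Z^*$.

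Cover the compact set of limit points by finitely many neighborhoods from Lemma 3. For large $j$ we obtain

$$F_j-c\le C(F_j-F_{j+1}),\qquad\|XU_jV_j^T-Z^*\|^2\le C(F_j-c).$$

This proves the first two assertions. The third follows from $\|U_{j+1}-U_j\|^2\le2t_j(F_j-c)$. ∎

## C Proofs for Sections 5.1 to 5.3

### C.1 Proof of Lemma 6

A minimizing pair is aligned, so $Y^TZ^*$ is symmetric. Thus $N^{*T}Z^*=(I-P^*)Z^{*T}Y=0$. For every matrix $Z$, of any rank,

$$\ell_{YP^*}(Z)\ge\ell_{YP^*}(ZP^*)=\ell_Y(ZP^*)\ge\ell_Y(Z^*)=\ell_{YP^*}(Z^*).$$

This says that $Z^*=\operatorname{prox}_{\lambda\psi}(YP^*)$, and strong convexity gives the stated inequality at $\theta=0$. It holds at $\theta=\theta_1$ by assumption, and both sides are affine in $\theta$. ∎

### C.2 Rank-deficient optima

**Fact 16.** *Let $(U^*,V^*)$ be a minimizing pair with $\operatorname{rank}Z^*<r$. Then $\Phi-F^*\ge\frac12\|\delta\|^2$ for all pairs, so $Z^*$ is nondegenerate. Moreover $\|N^T\delta\|=o(\sqrt{\Phi-F^*})$ as $(U,V)\to(U^*,V^*)$.*

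*Proof.* We have $W^*=W^*P^*$. For $\lambda>0$, the matrix $W^*P^*$ would otherwise have the same fit and a smaller penalty. For $\lambda=0$, $X$ is invertible.

So $\operatorname{rank}W^*<r$, and any change of a single row of $W^*$ is feasible. Row-wise optimality means that $\Gamma^*=X^T(Y-Z^*)$ belongs to $\lambda\partial\|\cdot\|_{1,2}(W^*)$. Consequently

$$\Phi-F^*=\tfrac12\|\delta\|^2+\sum_i\big(\lambda\|W_i\|-\langle\Gamma^*_i,W_i\rangle\big),$$

and the $i$-th term of the sum is at least $\|W_i\|(\lambda-\|\Gamma_i^*V\|)\ge0$. This gives the first assertion.

Let $J=\{i:\|\Gamma_i^*V^*\|=\lambda\}$. For $i\notin J$ we get $W_i=O(\Phi-F^*)$ near $(U^*,V^*)$, and in particular $W_i^*=0$. Hence $\delta=\delta'+O(\Phi-F^*)$, where the columns of $\delta'$ lie in the span of $\{x_i:i\in J\}$.

For $i\in J$, we have $x_i^TN\to\Gamma_i^*(I-V^*V^{*T})$. This limit is zero because $\|\Gamma_i^*\|\le\lambda$. So $\|N^T\delta'\|=o(\|\delta'\|)$, and the second assertion follows. ∎

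### C.3 Proof of Theorem 7

Suppose that $\dim\mathcal D_\lambda\ge d-1$. Then there are a smooth hypersurface $\Sigma$ and a smooth selection $Z(Y)$ of degenerate optimal fits for $Y\in\Sigma$. By Fact 16 these fits have rank $r$. Their row-space projectors $P(Y)$ and the matrices $N(Y)=Y(I-P(Y))$ are therefore smooth.

We have $N^TZ=0$ and $ZN^T=0$, so $N(Y)$ is normal at $Z(Y)$ to the manifold of rank-$r$ matrices. We distinguish two cases.

*Case 1: $\bar N=N(\bar Y)$ is not tangent to $\Sigma$ at some $\bar Y$.* The map $(Y,s)\mapsto Y-sN(Y)$ is then a local diffeomorphism at $(\bar Y,0)$. Write its inverse as $Y'\mapsto(y(Y'),s(Y'))$, and note that $\langle\nabla s(\bar Y),\bar N\rangle=-1$.

Let $\bar Z=Z(\bar Y)$, take $Z\in\mathcal M$ near $\bar Z$, and put $\delta=Z-\bar Z$. With $b=1+\|\nabla s(\bar Y)\|$ and $0<a\le1$, define

$$Y'=\bar Y+a\,(\delta-b\|\delta\|\bar N).$$

For small $\delta$ we have $0\le s(Y')\le1$. By Lemma 6, $Z'=Z(y(Y'))$ is optimal for $Y'$, and smoothness gives $Z'-\bar Z=O(a\|\delta\|)$. Using the optimality of $\bar Z$ and then that of $Z'$,

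$$\begin{aligned}\ell_{\bar Y}(Z)-\ell_{\bar Y}(\bar Z)&\ge\ell_{\bar Y}(Z)-\ell_{\bar Y}(Z')\ \ge\ \langle Y'-\bar Y,Z-Z'\rangle\\&\ge a\|\delta\|^2-ab\|\delta\|\langle\bar N,\delta\rangle-Ca^2\|\delta\|^2,\end{aligned}$$

with $C$ independent of $a$. Normality gives $\langle\bar N,\delta\rangle=O(\|\delta\|^2)$. Choosing $a<1/C$ shows that $\bar Z$ is nondegenerate, a contradiction.

*Case 2: $N$ is tangent to $\Sigma$ everywhere.* Let $Y(s)$, for $s$ in an open interval around $0$, be an integral curve of $\dot Y=N(Y)$ in $\Sigma$. Write $Z(s)$ and $N(s)$ along it. Normality gives $\langle N(s),\dot Z(s)\rangle=0$.

Optimality under rescaling of $Z$ gives $\lambda\psi(Z)=\langle Y-Z,Z\rangle$. So $h(s)=\ell_{Y(0)}(Z(s))$ is smooth. Since $s'\mapsto\ell_{Y(s)}(Z(s'))$ is minimal at $s'=s$,

$$h'(s)=\langle Y(s)-Y(0),\dot Z(s)\rangle .$$

Now $Y(s)-Y(0)=sN(s)-\frac{s^2}2\dot N(0)+O(s^3)$, so

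$$h'(s)=-\tfrac{s^2}2\langle\dot N(0),\dot Z(0)\rangle+O(s^3).$$

The function $h$ is minimal at $0$, which forces $\langle\dot N(0),\dot Z(0)\rangle=0$.

By Lemma 6, $Z=\operatorname{prox}_{\lambda\psi}(Y-N)$. Proximal maps are firmly nonexpansive, so at $s=0$,

$$\|\dot Z\|^2\le\langle\dot Y-\dot N,\dot Z\rangle=0 .$$

Any point of the curve can serve as its origin, so $Z(s)$ is constant. Then $P$ is constant too, and $Y(s)=Y(0)P+e^sN(0)$. Thus $Z(0)$ is optimal for $Y(0)^\theta$ with some $\theta>1$. By Lemma 6 it is nondegenerate, a contradiction. ∎

### C.4 Proof of Lemma 8

A minimizing pair is critical. Suppose first that $\operatorname{rank}Z^*<r$, and put $z=\sqrt{\Phi-F^*}$. Lemma 1 and Fact 16 give

$$z^2\le C(\varepsilon+o(z))(\varepsilon+\sqrt2z).$$

Hence $\|\delta\|\le\sqrt2z=O(\varepsilon)$.

Suppose now that $\operatorname{rank}Z^*=r$ and that the pair is not regular. Apply curve selection to the set $\{\varepsilon<s\|\delta\|\}$, with $s\to0$, including $\xi$ and (if $\lambda>0$) $\eta$ among the variables. We get an analytic curve starting at $(U^*,V^*)$ on which, for some $l\ge1$,

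$$\|\delta\|\asymp\tau^l,\qquad\varepsilon=O(\tau^{l+1}).$$

We show that $\dot\Phi=O(\tau^{2l})$. This gives $\Phi-F^*=O(\tau^{2l+1})$, which contradicts nondegeneracy.

Here $P$ is the row-space projector of $Z$, a smooth function on rank-$r$ matrices. So $P-P^*$ and $\Gamma-\bar\Gamma$ are $O(\tau^l)$, where $\bar\Gamma=X^T(YP^*-Z^*)$. By analyticity, $\dot Z$, $\dot P$ and $\dot\Gamma$ are $O(\tau^{l-1})$. In view of (6), it remains to prove that $\langle\xi V^T,\dot W\rangle=O(\tau^{2l})$. For $\lambda=0$ this follows from $\dot W=X^{-1}\dot Z$.

For $\lambda>0$, let $J=\{i:\eta_i\not\equiv0\}$. For $i\in J$ we have $\|\Gamma_i\|=\lambda$, and by continuity $\|\bar\Gamma_i\|=\lambda$. Differentiating $W=\operatorname{diag}(\eta)\Gamma$ gives

$$\dot W=\operatorname{diag}(\dot\eta)\bar\Gamma+O(\tau^{l-1}),\qquad\text{hence}\qquad X\operatorname{diag}(\dot\eta)\bar\Gamma=O(\tau^{l-1}).$$

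Let $a(\tau)$ be the orthogonal projection of $\dot\eta$ onto the fixed subspace $\{a\in\mathbb R^J:X\operatorname{diag}(a)\bar\Gamma=0\}$. It is bounded, and $\dot W=\operatorname{diag}(a)\bar\Gamma+O(\tau^{l-1})$.

By (2), $\Gamma-\bar\Gamma-\xi V^T$ has its columns in $\operatorname{Im}X^T$. Therefore

$$\langle\xi V^T,\operatorname{diag}(a)\bar\Gamma\rangle=\langle\Gamma-\bar\Gamma,\operatorname{diag}(a)\bar\Gamma\rangle=-\tfrac12\sum_{i\in J}a_i\|\Gamma_i-\bar\Gamma_i\|^2=O(\tau^{2l}).$$

The remaining part of $\dot W$ contributes $O(\tau^{l+1}\tau^{l-1})$, as required. ∎

### C.5 Proof of Theorem 9

By rescaling, $\mathcal D_\lambda=\lambda\mathcal D_1$ for $\lambda>0$. By Theorem 7, the semi-algebraic set $\mathcal D_0\cup\bigcup_{\lambda>0}\lambda\mathcal D_1$ has dimension at most $d-1$. So for generic $Y$, all optimal fits are nondegenerate for all $\lambda\ge0$. Lemma 6 gives nondegeneracy when $\kappa<1$ as well.

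By Lemma 8, all minimizing pairs are then regular. They form a compact set, which we cover by finitely many open neighborhoods from Lemma 3. For small $\epsilon$, these contain all aligned pairs with $F(U)\le F^*+\epsilon$. This proves the inequality, and (LS) gives the rate. ∎

## D Proofs for Section 5.4

For an aligned pair, any $U'$ and $h\in[0,1]$, evaluate $\tilde F_t$ at $U+h(U'-U)$. Convexity of the penalty gives

$$D_t(U,V)\ge h\Big[F(U)-\Phi(U',V)+\tfrac12\|X(U'-U)\|^2\Big]-\frac{h^2}{2t}\|U'-U\|^2.\tag{8}$$

For a solution $W^*$ with fit $Z^*$, the inequality $\|W^*P\|_{1,2}\le\|W^*\|_{1,2}$ gives

$$\Phi(W^*V,V)\le F^*+\langle N,Z^*\rangle-\tfrac12\|Z^*(I-P)\|^2.\tag{9}$$

### D.1 Proof of Theorem 10

Let $\phi(V)=\min_{U'}\Phi(U',V)$. Taking $h=\min(1,t\nu)$ in (8) gives $D_t\ge\min(1,t\nu)(F(U)-\phi(V))$. It therefore suffices to prove that

$$\limsup\frac{\phi(V)-F^*}{F(U)-F^*}\le\kappa^2\tag{10}$$

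along every sequence of aligned pairs with $F(U)>F^*$ and $F(U)\to F^*$. We pass to subsequences freely, and assume that the pairs converge to a minimizing pair $(U^*,V^*)$.

If $\operatorname{rank}Z^*<r$, then (9), (3) and Fact 16 give $\phi(V)-F^*\le C\|N^T\delta\|\|\delta\|=o(F(U)-F^*)$. We now assume that $\operatorname{rank}Z^*=r$.

*Step 1: an expansion.* After right multiplication of the pairs by orthogonal matrices tending to $I$, we may take $V^{*T}V$ symmetric positive definite. Then

$$U=U^*+u,\qquad V=V^*(I-\Delta^T\Delta)^{1/2}+\Delta,\qquad P^*\Delta=0 .$$

Optimality of $U^*$ gives

$$S:=U^{*T}X^TYV^*=U^{*T}X^TXU^*+\lambda\sum_{U_i^*\ne0}\frac{U_i^{*T}U_i^*}{\|U_i^*\|}\succ0 .$$

Define $y=\Delta S^{1/2}$, $\mathcal Ku=N^{*T}XuS^{-1/2}$ and $R(u)=\Phi(U^*+u,V^*)-F^*\ge\frac\nu2\|u\|^2$. Let $\Phi^\theta$ be the objective for the response $Y^\theta$. Using $N^{*T}XU^*=0$, we have for arbitrary $(u,y)\to0$ with $P^*y=0$,

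$$\Phi^\theta(U,V)-F^*=R(u)-\theta\langle\mathcal Ku,y\rangle+\big(\tfrac12+o(1)\big)\|y\|^2.\tag{11}$$

For $1\le\theta<1/\kappa$ the left side is nonnegative. Testing with $y=\theta\mathcal Ku$, and then letting $\theta\to1/\kappa$, gives

$$\|\mathcal Ku\|^2\le(2\kappa^2+o(1))R(u).$$

*Step 2: alignment.* Along our sequence, $Y^TXU=VS'$ with $S'\to S$. Multiplying by $I-P^*$ gives $N^{*T}Xu=\Delta S'$, so $\mathcal Ku=y+o(\|y\|)$. We may thus assume that $\|y\|^2/(2R(u))\to b\in[0,\kappa^2]$. By (11),

$$F(U)-F^*=(1-b+o(1))R(u).\tag{12}$$

If $b=0$, then $\phi(V)-F^*\le\Phi(U^*,V)-F^*=o(R(u))$, and (10) holds.

*Step 3: a competitor when $b>0$.* In this case $R(u)\asymp\|y\|^2\asymp\|u\|^2$. Let $G=X^T(YV^*-XU^*)$. Taylor expansion in the nonzero rows of $U^*$ gives $R=R_1+R_2+o(\|u\|^2)$, where $R_2$ is a quadratic form and

$$R_1(u)=\sum_{U_i^*=0}\big(\lambda\|u_i\|-\langle G_i,u_i\rangle\big)\ge0 .$$

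Assume that $u/\|u\|\to w$. The function $R_1$ is positively homogeneous and $R_1(u)=O(\|u\|^2)$, so $R_1(w)=0$. Hence $u'=b\|u\|w=bu+o(\|u\|)$ satisfies

$$R(u')=b^2R_2(u)+o(\|u\|^2)\le(b^2+o(1))R(u).$$

By (11) with $\theta=1$,

$$\phi(V)-F^*\le\Phi(U^*+u',V)-F^*\le(b^2-2b^2+b+o(1))R(u).$$

Dividing by (12) bounds the limit in (10) by $b\le\kappa^2$. ∎

### D.2 Proof of Theorem 11

The reduction of Section 3.2 keeps $E$ standard Gaussian and does not increase $\|M\|_{\rm op}$. Rescaling $(Y,\lambda)$ preserves $\kappa$, so we take $\sigma=1$.

Select semi-algebraically an optimal fit $Z(Y)$ for every $Y$, with row-space projector $P(Y)$. Put

$$A(Y)=YP(Y),\qquad N(Y)=Y-A(Y),\qquad T(Y)=Y-aN(Y)=(1-a)Y+aA(Y).$$

By Lemma 6, $Z(Y)$ is the unique optimal fit for $T(Y)$, and $\kappa(T(Y),\lambda)\le1-a$. The point $T(Y)$ determines $Z(Y)$, hence $P(Y)$, hence $Y$. So $T$ is injective.

*The Jacobian.* All these maps are smooth on an open set of full measure. We claim that on this set every eigenvalue $z$ of the differential $dA$ has $\operatorname{Re}z\ge0$.

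First, $Z$ is the gradient of the convex function $Y\mapsto-\min_{\mathcal M}\ell_Y$, so $dZ$ is symmetric positive semidefinite. Second, $Z=\operatorname{prox}_{\lambda\psi}(A)$ and proximal maps are monotone, so $\langle dZ\,h,dA\,h\rangle\ge0$ for real $h$. For a complex eigenvector $h$ with $dA\,h=zh$, summing over its real and imaginary parts gives

$$\operatorname{Re}z\cdot\langle dZ\,h,\bar h\rangle\ge0 .$$

If $dZ\,h\ne0$, the claim follows. If $dZ\,h=0$, then $dP\,h=0$, because the rank is locally constant and $P$ is then a smooth function of $Z$. In that case $zh=hP$, so $z\in\{0,1\}$.

The claim implies $|\det dT|\ge(1-a)^d$.

*Change of variables.* Integrating the Gaussian density over the image of $T$, we obtain, with $N=N(M+E)$,

$$\mathbb P(\kappa\le1-a)\ge(1-a)^d\ \mathbb E\exp\Big(a\langle E,N\rangle-\tfrac{a^2}2\|N\|^2\Big).$$

Put $\bar m=m+\|M\|_{\rm op}$. We use the standard bounds $\mathbb E\|E\|_{\rm op}\le m$ and $\operatorname{Var}\|E\|_{\rm op}\le1$. As $m\ge2$, they give $\mathbb E\|E\|_{\rm op}^2\le\frac54m^2$ and $\mathbb E\|Y\|_{\rm op}^2\le\frac54\bar m^2$.

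Since $\mathbb E\langle E,Y\rangle=d$ and $\langle E,YP\rangle\le r\|E\|_{\rm op}\|Y\|_{\rm op}$,

$$\mathbb E\langle E,N\rangle\ge d-\tfrac54rm\bar m,\qquad\mathbb E\|N\|^2\le k\,\mathbb E\|Y\|^2_{\rm op}\le\tfrac54m^2\bar m^2 .$$

Also $d\le m^4/16$, and $\log(1-a)\ge-a-a^2$ because $a\le1/8$. Jensen's inequality and $arm\bar m=\alpha/2$ now give

$$\log\mathbb P(\kappa\le1-a)\ge-a^2d-\tfrac54arm\bar m-\tfrac58a^2m^2\bar m^2\ge-\tfrac{\alpha^2}{64}-\tfrac{5\alpha}8-\tfrac{5\alpha^2}{32}\ge-\alpha .$$

The theorem follows from $e^{-\alpha}\ge1-\alpha$. ∎

### D.3 Proof of Theorem 13

Write $\sigma_i(\cdot)$ for the $i$-th singular value. Suppose that $Z$ has rank $r$, $N^TZ=0$ and $ZN^T=0$. By the Eckart-Young theorem, $Z$ is a nearest point of $\mathcal M$ to $Z+\theta N$ whenever $0\le\theta\|N\|_{\rm op}\le\sigma_r(Z)$. Expanding the squares gives

$$\langle N,Z'\rangle\le\frac{\|N\|_{\rm op}}{2\sigma_r(Z)}\|Z'-Z\|^2\qquad(Z'\in\mathcal M).\tag{13}$$

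*Part 1.* We use a dual certificate of the kind found in Grussler et al. (2018). The compact convex set $K=\{\Theta:\max_i\|x_i^T\Theta\|\le\lambda\}$ has support function $\lambda\psi$, and its elements satisfy $\|\Theta\|\le\Lambda$. Let $\Theta$ minimize over $K$ the convex function

$$\Theta\mapsto\max_{Z\in\mathcal M}\ \langle Y-\Theta,Z\rangle-\tfrac12\|Z\|^2 .$$

By Weyl's inequality, $\sigma_r(Y-\Theta)>\sigma_{r+1}(Y-\Theta)$. The maximizer $Z^*$ is thus the unique rank-$r$ truncation of $Y-\Theta$, the gradient at $\Theta$ is $-Z^*$, and $\sigma_r(Z^*)\ge s_r-\Lambda$.

Optimality of $\Theta$ gives $\langle\Theta,Z^*\rangle=\lambda\psi(Z^*)$. So the bound $\ell_Y(Z)\ge\frac12\|Z\|^2-\langle Y-\Theta,Z\rangle$ is tight at $Z^*$, and $Z^*$ is an optimal fit.

By Lemma 6, $Y-(Z^*+N^*)=YP^*-Z^*$ lies in $K$. Hence

$$\min\big(\sigma_r(Z^*),\|N^*\|_{\rm op}\big)\le\sigma_{r+1}(Z^*+N^*)\le s_{r+1}+\Lambda<\sigma_r(Z^*),$$

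so $\|N^*\|_{\rm op}\le s_{r+1}+\Lambda$. Lemma 6 at $\theta=0$ and (13) give

$$\ell_{Y^\theta}(Z)-F^*\ge\tfrac12(1-\theta\kappa_0)\|Z-Z^*\|^2\qquad(Z\in\mathcal M,\ \theta\ge0).\tag{14}$$

This proves that $\kappa\le\kappa_0$.

*Part 2.* Here $\Lambda\le g/8$, so $1-\kappa_0\ge3g/(4s_r)$. Let $Z_0$ be the RRR fit. We apply (14) with $\lambda=0$ and $\theta=1$, and use that $\lambda\psi$ is $\Lambda$-Lipschitz. This gives

$$F(U_0)-F^*\le\Lambda\|Z_0-Z^*\|-\frac g{2s_r}\|Z_0-Z^*\|^2\le\frac{\Lambda^2s_r}{2g}.$$

The objective decreases along the run. By (14), every iterate therefore satisfies $\|\delta\|^2\le4\Lambda^2s_r^2/(3g^2)\le(g/4)^2$. It follows that

$$\sigma_r(Z)\ge s_r-\tfrac38g,\qquad\|N\|_{\rm op}\le\|Y-Z\|_{\rm op}\le s_{r+1}+2\Lambda+\|\delta\|\le s_r-\tfrac12g .$$

With $b=g/(8s_r)$, inequality (13) gives $\langle N,Z^*\rangle\le\frac12(1-b)\|\delta\|^2$.

Take $U'=W^*V$, for which $\|X(U'-U)\|^2+\|Z^*(I-P)\|^2=\|\delta\|^2$. By (8) and (9),

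$$D_t(U,V)\ge h\Big[F(U)-F^*+\frac b2\|\delta\|^2\Big]-\frac{h^2}{2t\nu}\|\delta\|^2 .$$

The choice $h=\min(1,t\nu b)$ yields $D_t(U,V)\ge h\,(F(U)-F^*)$, and (LS) completes the proof. ∎
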